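\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{booktabs,tabularx,enumitem}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}

\title{Short Proofs of Exact Compilation and the Resource Law\\ for Hidden Integer Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\section*{Abstract}

A randomly rounded integer filter remembers a change of input for several releases. For such filters, Yang, Wen, Yu and Yuan gave an exact algorithm for the optimal privacy test under finitely supported noise, and a resource law with a square-root remainder under discrete Gaussian noise. We give short, self-contained proofs of both theorems. For the resource law, we average the Bellman inequality over a stationary occupation and an interval of budgets. One cancellation replaces the construction of a policy through closed classes, hitting times and Poisson equations. The remainder becomes explicit and holds for every cap and deadline. For compilation, a quotient of a polynomial ring replaces phase words and carries. The time and space exponents are at most the original ones.

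\section{Introduction}

A private mechanism can correlate its noise by feeding back a weighted sum of earlier noise values. On the integers this sum must be rounded, and the rounding coin is hidden from the observer. With memory \(m\), a unit change of input then affects \(m+1\) releases, by an amount that depends on the noise register. An adversary who may change the input \(C\) times can gain by waiting for a favorable register.

Yang, Wen, Yu and Yuan [1] ask how to compute this adversary's best test, and how a deadline \(T\) limits it. Their answers are the two results named in their title, Theorems 4 and 10 of [1]. We prove both in full, and the two proofs can be read independently.

\textbf{Exact compilation without carries.} A prepared register acts as a deterministic forcing term in the recurrence. The testing value depends only on the class of that term in a finite ring, and registers reach every class. We may therefore optimize over unrestricted forcing terms, one coordinate at a time. A depth-first enumeration meets the bounds of [1, Theorem 4] and lowers the time exponent when \(m\ge2\), except at \(m=C=2\) (Theorem 1).

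\textbf{The resource law without a controller.} The difficult half of [1, Theorem 10] says that a cap enforced on every history loses only \(O(\sqrt T)\) against a stationary solution that respects the cap on average. The original proof builds a policy in eleven steps. It decomposes the solution into closed classes, proves geometric hitting bounds, enters each class, solves Poisson equations, deletes excess participations and removes auxiliary randomness. We use none of these steps. The value of \(\lambda\) additional participations is the same in all states up to an error independent of \(\lambda\). After averaging over \(\lambda\) consecutive budgets, the value of one participation is thus a constant up to \(O(1/\lambda)\), and fluctuations in spending cancel in expectation. Taking \(\lambda=\sqrt T\) gives the law (Theorem 2).

Section 3 fixes the model. Sections 4 and 5 give the theorems and the two new arguments. Appendices A and B prove all supporting estimates.

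\section{Related work}

The mechanism is a rounded integer autoregression in the sense of Wei\ss{} and Zhu [4]. Its privacy problem and both theorems are due to Yang et al.\ [1]. Another version of their preprint [2] states compilation with an unspecified polynomial, again through words and carries, and outlines the same staged policy for the resource law. We keep several ideas from [1] and reprove them. In compilation these are the convexity cover of Lemma 2, stored testing curves and the reuse of values along common prefixes. In the resource law they are the estimates of Lemma 3 and the martingale of Lemma 5; see also [10] for such martingales. Sums and maxima of piecewise linear values are standard in partially observed control [11]. Treating a carry as a reduction modulo a polynomial is the usual view of positional number systems.

Occupation measures and their price duality are classical [5]. Recent square-root bounds for finite constrained Markov decision processes rely on properties of an optimal stationary policy. Chen [6] assumes an irreducible optimal kernel and an entrance policy. Yu, Bae and Lee [7], in a learning problem, smooth the constraint by a Huber potential of width \(\sqrt T\) and obtain constants involving that policy's bias spans. Our averaging lemma uses only regularity of the optimal value function. Smoothing a Bellman inequality to obtain an error rate is an idea of Krylov from numerical stochastic control [8,9]. Here it is applied to the budget variable, while stationarity removes the state.

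\section{Mechanism, coordinates, and privacy cost}

Fix integers \(m\ge1\), \(B\ge2\) and \(a\in\Z^m\) with \(\gcd(a_1,B)=1\) and \(\gamma=\sum_i|a_i|/B<1\). Draw innovations \(\eta_t\) from a law \(\nu\) on \(\Z\) and coins \(U_t\) uniformly from \(\{0,\ldots,B-1\}\), all independently. Starting from zero noise, the mechanism publishes only \(Y_t\), where
\[
K_t=\eta_t-\left\lfloor\frac{\sum_{i=1}^m a_iK_{t-i}+U_t}{B}\right\rfloor,
\qquad Y_t=x_t+K_t.
\tag{1}
\]
Two deterministic rules \(P,Q\) choose inputs from the public past. The \emph{action} \(j_t=x_t^Q-x_t^P\) lies in \(\{-1,0,1\}\), and a nonzero action is a \emph{participation}. We also write \(P,Q\) for the laws of the first \(T\) releases. The privacy cost \(\varepsilon^*_{C,T}(\delta)\) is the infimum of the \(\varepsilon\ge0\) such that
\[
\sum_Y\bigl(P(Y)-e^\varepsilon Q(Y)\bigr)_+\le\delta
\tag{2}
\]
for every ordered pair of rules with at most \(C\) participations on every history.

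Let \(k_h\) be the law of \(\eta-\lfloor(h+U)/B\rfloor\). Counting coins gives
\[
k_{Bv+i}(n)=(1-i/B)\,\nu(n+v)+(i/B)\,\nu(n+v+1)
\qquad(v\in\Z,\ 0\le i\le B).
\tag{3}
\]
Call \(n_t=Y_t-x_t^P\) the \emph{output}. This relabels transcripts causally and bijectively. The noise is \(n_t\) under \(P\) and \(n_t-j_t\) under \(Q\). The \emph{state} \(X=(s,d)\) consists of the register \(s\) of the last \(m\) outputs and the vector \(d\) of the last \(m\) actions. It starts at \(o=(0,0)\). Under action \(j\), the two laws of the next output and the next state are
\[
\begin{gathered}
p(n)=k_{a^\top s}(n),\qquad q(n)=k_{a^\top(s-d)}(n-j),\\
X'=\bigl((n,s_1,\ldots,s_{m-1}),(j,d_1,\ldots,d_{m-1})\bigr).
\end{gathered}
\tag{4}
\]
Every ordered pair of rules thus defines a \emph{policy} that chooses actions from past outputs. Every policy arises this way, with \(x^P=0\). Under \(P\), the law of the outputs depends neither on \(d\) nor on the policy.

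\section{Exact compilation through forcing terms}

In this section \(\nu\) is supported on \([-L,L]\), with masses given as integer multiples of \(1/D\). It may be asymmetric and may have zeros.

\subsection{The prepared game}

In the game of [1], the adversary may choose any common register whenever \(d=0\). With \(c\) participations left and weights \(x,y\ge0\), its value \(G_c(x,y)\) is the supremum of \(xP(E)+yQ(E^{\mathrm c})\) over strategies and events.

Divide play into \emph{episodes}. An episode starts at time \(0\) from a chosen state \((s,0)\) with \(j_0\ne0\), and ends with the first release that returns \(d\) to zero. No other option helps: a zero action at \(d=0\) multiplies both weights by the same factor, and stopping amounts to ignoring later outputs. If \(c(h)<c\) is the budget left after a finished episode \(h\), then
\[
G_0(x,y)=\max(x,y),\qquad
G_c(x,y)=\sup_{s,\pi}\sum_hG_{c(h)}\bigl(xP(h),yQ(h)\bigr),
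\tag{5}
\]
where \(\pi\) ranges over episode policies with cap \(c\). By induction, each \(G_c\) is convex and at most \(x+y\). Successive participations in an episode are at most \(m\) steps apart. An episode with \(i\) participations therefore ends at a time in \([m,mi]\).

\subsection{Registers as ring elements}

Fix \(1\le c\le C\) and \(x,y\). For a \emph{forcing term} \(\theta=(\theta_0,\ldots,\theta_{mc})\in\Z^{mc+1}\), put
\[
\begin{aligned}
p_\theta(n_0,\ldots,n_t)&=\prod_{i=0}^t k_{\theta_i+a_1n_{i-1}+\cdots+a_mn_{i-m}}(n_i),\\
F(\theta)&=\max_\pi\sum_{h=(j,n)}G_{c(h)}\bigl(xp_\theta(n),\,yp_\theta(n-j)\bigr).
\end{aligned}
\tag{6}
\]
Here \(j\) and \(n\) are the action and output sequences of \(h\), and entries at negative times are zero. Preparing \(s\) is the same as using \(\theta_t=\sum_{i>t}a_is_{i-t}\). So \(G_c(x,y)\) is the supremum of \(F\) over these particular forcing terms.

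Identify \(\theta\) with \(\sum_t\theta_t\zeta^t\), and define
\[
a(\zeta)=a_1+a_2\zeta+\cdots+a_m\zeta^{m-1},\qquad
\mathcal R=\Z[\zeta]\big/\bigl(\zeta^{mc+1},\,B+\zeta a(\zeta)\bigr).
\]

\textbf{Lemma 1 (free forcing).} \(G_c(x,y)=\max\{F(\theta):\theta\in\{0,\ldots,B\}^{mc+1}\}\).

\emph{Proof.} By (3), \(k_{h+Bv}(n-v)=k_h(n)\). Hence, for any integer sequence \(v\), the forcing term \(\theta'=\theta+(B+\zeta a(\zeta))v\), truncated at degree \(mc\), satisfies \(p_{\theta'}(n-v)=p_\theta(n)\). This is the same relabeling of outputs in both worlds, so \(F\) is a function on \(\mathcal R\). Choosing \(v_0,v_1,\ldots\) in turn gives each class a representative with entries in \([0,B)\).

It remains to reach every class by a register. In \(\mathcal R\), both \(\zeta\) and \(B=-\zeta a(\zeta)\) are nilpotent. Since \(a_1\) is coprime to every power of \(B\), it is a unit, and so is \(a(\zeta)\). Then \(\zeta\in B\mathcal R\), which gives
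\[
\mathcal R=\Z\cdot1+B\mathcal R=\Z\cdot1+B^2\mathcal R=\cdots=\Z\cdot1 .
\]
Multiplying by the unit \(a(\zeta)\) yields \(\mathcal R=\Z\cdot a(\zeta)\). The forcing term of the register \((i,0,\ldots,0)\) is \(i\,a(\zeta)\). \hfill\(\square\)

\subsection{The finite cover and the algorithm}

Put \(\hat L=(mC+1)(L+2)\) and
\[
\Theta_t=\{0,B\}\cup
\Bigl\{\Bigl(-\sum_{i=1}^{\min(t,m)}a_iv_i\Bigr)\bmod B:\ v_i\in\Z,\ |v_i|\le\hat L\Bigr\}.
\]

\textbf{Lemma 2 (finite cover).} The maximum in Lemma 1 is attained on \(\Theta_0\times\cdots\times\Theta_{mc}\).

The reason is that \(F\) is convex in \(\theta_t\) between consecutive points of \(\Theta_t\) (Appendix A.1).

\textbf{Theorem 1 (exact compilation).} Fix \(m\ge1\) and \(C\ge2\), and let \(x,y\ge0\) be integers with \(x+y>0\). Put \(\ell=L+3\), \(\kappa=\lceil\log_2(BD\ell(x+y))\rceil\), \(A=m(m+1)\), \(\mu=m(m-1)/2\), and
\[
E_C=\begin{cases}3C-2,&m=1,\\ AC-\mu,&m\ge2.\end{cases}
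\]
With random access and schoolbook arithmetic, Algorithm 1 computes \(G_C(x,y)\) exactly in
\[
O_{m,C}\bigl(\ell^{E_C}\kappa^2\log\ell\bigr)\text{ bit operations},\qquad
O_{m,C}\bigl(\ell^{\max\{A+1-\mu,\ m(C-2)+1\}}\kappa\bigr)\text{ bits of space}.
\tag{7}
\]
The whole function \(G_1\) has \(O_m(\ell^{A+1-\mu})\) linear pieces and is built in \(O_m(\ell^{A+1-\mu}\log\ell)\) arithmetic operations.

This implies [1, Theorem 4], whose bit length agrees with \(\kappa\) up to a factor depending on \(m,C\). Its time exponent \((A+1)C-m-1\) equals \(E_C\) for \(m=1\) and exceeds it by \(C-2+(m-1)(m-2)/2\) for \(m\ge2\). Its space exponent \(\max\{A+m,A(C-2)\}\) is at least that of (7). Appendix A.2 counts the operations.

\par\medskip\noindent
\begingroup\small
\begin{tabularx}{\linewidth}{@{}X@{}}
\toprule
\textbf{Algorithm 1. Exact evaluation of \(G_c(x,y)\) for \(2\le c\le C\)}\\
\midrule
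\textbf{0. Store curves once.} Build \(G_1\). Build the one-release functions
\((x,y)\mapsto\sum_n\max\{xk_{i+a^\top s}(n),\,yk_{i+a^\top s\pm a_m}(n)\}\)
for both signs, \(i\in\Theta_m\) and \(\|s\|_\infty\le\hat L+1\).\\
\textbf{1. Enumerate.} Visit the prefixes \((\theta_0,\ldots,\theta_t)\) of \(\Theta_0\times\cdots\times\Theta_{mc}\) depth first. Outputs below range over \([-\hat L-1,\hat L+1]\).\\
\textbf{2. Recurse.} On entering a prefix, compute and record the summand in (6) for every episode that ends at time \(t\) with \(c(h)\ge2\). Erase these records on leaving it.\\
\textbf{3. Evaluate.} At a complete \(\theta\), find \(F(\theta)\) by depth-first backward induction over times \(0,\ldots,mc-1\). A finished episode reads its value from a record, \(G_1\) or \(G_0\). An unfinished one reads a one-release function. Return the largest \(F(\theta)\).\\
\bottomrule
\end{tabularx}
\endgroup

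\section{Physical time and the participation cap}

Now \(\nu(n)\) is proportional to \(e^{-n^2/(2\sigma^2)}\), the process starts at \(o\), and registers cannot be chosen freely. Expectations are under \(P\). The reward of a release is the Kullback--Leibler (KL) divergence \(g(X,j)=\sum_np(n)\log(p(n)/q(n))\) of the laws in (4).

For a real budget \(c\ge0\) and a price \(u\ge0\) per participation, the optimal expected rewards over \(t\) releases satisfy \(V_0=J^u_0=0\) and
\[
\begin{aligned}
V_{t+1}(X,c)&=\max_{|j|\le\min(1,c)}\bigl\{g(X,j)+\E V_t(X',c-|j|)\bigr\},\\
J^u_{t+1}(X)&=\max_{|j|\le1}\bigl\{g(X,j)-u|j|+\E J^u_t(X')\bigr\}.
\end{aligned}
\tag{8}
\]
The first depends on \(c\) only through \(\lfloor c\rfloor\). Write \(I_{C,T}=V_T(o,C)\) and \(J_t(u)=J_t^u(o)\).

\subsection{The frontier with an explicit remainder}

A \emph{stationary occupation} is a law \(z\) of \((X,j)\) under which \(X'\) has the same law as \(X\). Let \(\mathcal Z\) be the set of these laws, and put \(\rho(z)=\E_z|j|\) and \(r(z)=\E_zg\). We use the constants of [1]:
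\[
\begin{gathered}
R=\frac2{\sigma^2},\qquad\bar u=(m+1)R,\qquad\chi=\frac{1-\gamma}m,\qquad\alpha=1-\chi,\\
w_i=(m-i+1)\chi+\sum_{l\ge i}\frac{|a_l|}B,\qquad\|s\|=\sum_iw_i|s_i|,\qquad\mathsf L=\frac R{w_m(1-\alpha)},\\
v_\infty=\frac{\sigma^2+1/4}{1-\alpha^2},\qquad b=\mathsf L\sqrt{v_\infty}\,\sum_iw_i+mR.
\end{gathered}
\]
Thus \(b\) is their \(b_\psi\).

\textbf{Theorem 2 (resource law).} For every \(u\ge0\), the limit \(\psi(u)=\lim_tJ_t(u)/t\) exists and \(|J_t(u)-t\psi(u)|\le b\). For every \(\tau>0\),
\[
\Phi(\tau):=\min_{0\le u\le\bar u}\{u+\tau\psi(u)\}
=\tau\max_{z\in\mathcal Z:\ \rho(z)\le1/\tau}r(z).
\tag{9}
\]
For all integers \(C,T\ge1\) and all \(0<\delta<1\), with \(\beta=(1-\delta)/2\),
\[
-(4\bar u+3b)\sqrt T-(e^R+b)\sqrt{T/\beta}+\log\beta
\ \le\ \varepsilon^*_{C,T}(\delta)-C\Phi(T/C)
\ \le\ b+(e^R+b)\sqrt{T/\delta}.
\tag{10}
\]
In particular, \(\varepsilon^*_{C,\lfloor\tau C\rfloor}(\delta)=C\Phi(\tau)+O_{m,a,B,\sigma,\tau,\delta}(\sqrt C)\).

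This is [1, Theorem 10] together with the explicit bound (10). We need three elementary facts, proved in Appendix B. For \(X=(s,d)\), put \(\omega(X)=\mathsf L\|s\|+mR\).

\textbf{Lemma 3 (regularity).} For all \(t,X,c,u\), and for \(f=V_t(\cdot,c)\) or \(f=J_t^u\),
\[
|f(X)-f(o)|\le\omega(X),\qquad 0\le V_t(X,c+1)-V_t(X,c)\le\bar u.
\tag{11}
\]
Under every policy started at \(o\), the state \(X_t\) after \(t\) releases satisfies \(\E\,\omega(X_t)^2\le b^2\). All \(z\in\mathcal Z\) have the same register marginal, and \(\E_z\omega\le b\).

\textbf{Lemma 4 (prices).} The assertions about \(\psi\) in Theorem 2 and the identity (9) hold. Moreover \(0\le\psi\le R\) and \(I_{C,T}\le C\Phi(T/C)+b\).

\textbf{Lemma 5 (from KL to privacy).}
\[
-(e^R+b)\sqrt{T/\beta}+\log\beta\le\varepsilon^*_{C,T}(\delta)-I_{C,T}\le(e^R+b)\sqrt{T/\delta}.
\]

\subsection{Averaging over budgets}

What remains is the lower bound on \(I_{C,T}\). The next lemma replaces Steps 1--11 of [1, Appendix H.6].

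\textbf{Lemma 6 (budget averaging).} If \(z\in\mathcal Z\) and \(T\rho(z)\le C\), then
\[
I_{C,T}\ge Tr(z)-(4\bar u+3b)\sqrt T.
\]

\emph{Proof.} Draw \((X,j)\) from \(z\) and let \(X'\) be the next state. Put \(\rho=\rho(z)\) and \(\Delta=|j|-\rho\), so that \(\E\Delta=0\) and \(|\Delta|\le1\). For \(\lambda>0\), define
\[
c_t=1+\rho t,\qquad f_t=\frac1\lambda\,\E\int_{c_t}^{c_t+\lambda}V_t(X,c)\,dc .
\]
Every budget here is at least one, so the action \(j\) is allowed in (8). Since \(c_{t+1}-|j|=c_t-\Delta\),
\[
f_{t+1}\ge r(z)+\frac1\lambda\,\E\int_{c_t-\Delta}^{c_t+\lambda-\Delta}V_t(X',c)\,dc .
\]
By stationarity we may replace \(X\) with \(X'\) in \(f_t\). The two integrals then differ only at their ends:
\[
f_{t+1}-f_t\ge r(z)-\frac1\lambda\,\E\int_0^{\Delta}
\bigl[V_t(X',c_t+\lambda-v)-V_t(X',c_t-v)\bigr]\,dv,
\tag{12}
\]
where the integral is oriented. By (11), the bracket is within \(2(\bar u+\omega(X'))\) of the constant \(V_t(o,c_t+\lambda)-V_t(o,c_t)\). A constant contributes nothing to (12), because \(\E\Delta=0\). Therefore
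\[
f_{t+1}-f_t\ge r(z)-2(\bar u+b)/\lambda .
\]
Finally \(f_0=0\), while \(c_T\le C+1\) and (11) give \(f_T\le I_{C,T}+\bar u(1+\lambda)+b\). Sum over \(t<T\) and take \(\lambda=\sqrt T\). \hfill\(\square\)

\medskip
\emph{Proof of Theorem 2.} Apply Lemma 6 to a maximizer in (9) at \(\tau=T/C\). With Lemma 4, this gives
\[
-(4\bar u+3b)\sqrt T\le I_{C,T}-C\Phi(T/C)\le b .
\]
Adding Lemma 5 proves (10). Since \(0\le\psi\le R\), the function \(\Phi\) is \(R\)-Lipschitz. Hence \(C\Phi(T/C)\) is within \(R\) of \(C\Phi(\tau)\) when \(T=\lfloor\tau C\rfloor\ge1\). \hfill\(\square\)

\medskip
Appendix B.4 also recovers the shape and limit of \(\Phi\) stated in [1].

\section{Discussion}

Lemma 6 applies to any stationary occupation, including one whose policy is reducible, periodic or slowly mixing. The occupation is used for a single transition, and its policy is never run. This is why the constants in (10) do not depend on an optimizer or on \(T/C\). We have not tuned them; for \(m=1\), [1, Section 6.4] develops finer numerical upper bounds.

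The proof of Theorem 2 does not use \(\gcd(a_1,B)=1\), and it uses the Gaussian only through its mean, its variance and (B.1). It therefore covers every centered law \(\nu\) with full support, finite variance \(\sigma^2\) and \(\Xi=\max_{|i|\le2}\sum_n\nu(n)^2/\nu(n+i)<\infty\). One takes \(R=\log\Xi\), and Jensen's inequality gives (B.1). This extends [1, Appendix H.7] to every memory and removes its fourth-moment assumption. The commitment hierarchy, source transfer and value algorithm of [1] are separate results that we have not revisited.

\section*{References}
\begin{enumerate}[label={[\arabic*]},leftmargin=2.6em,itemsep=0pt,parsep=0pt]
\item Ganxuan Yang, Siqi Wen, Shuyan Yu, and Jidong Yuan. \emph{Exact Compilation and Resource Laws for Hidden Integer Feedback}. arXiv:2610.26442, 2026.
\item Ganxuan Yang, Siqi Wen, Yibo Cao, Shuyan Yu, and Jidong Yuan. \emph{How Much Dependence Must a Privacy Accountant Retain? Integer Feedback with Hidden Rounding}. Another version of arXiv:2610.26442.
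\item Cl\'ement L. Canonne, Gautam Kamath, and Thomas Steinke. \emph{The Discrete Gaussian for Differential Privacy}. arXiv:2004.00010v6, 2024.
\item Christian H. Wei\ss{} and Fukang Zhu. \emph{Mean-preserving Rounding Integer-valued ARMA Models}. Journal of Time Series Analysis 46(3):530--551, 2025.
\item Eitan Altman and Adam Shwartz. \emph{Markov Decision Problems and State-Action Frequencies}. SIAM Journal on Control and Optimization 29(4):786--809, 1991.
\item Zhaohua Chen. \emph{Online Resource Allocation with an Endogenous Markov State: Fewer LP Solves Earn More}. arXiv:2610.09577, 2026.
\item Kihyun Yu, Seoungbin Bae, and Dabeen Lee. \emph{Learning Infinite-Horizon Average-Reward CMDPs via State Augmentation}. arXiv:2609.39093, 2026.
\item N. V. Krylov. \emph{Approximating Value Functions for Controlled Degenerate Diffusion Processes by Using Piece-wise Constant Policies}. Electronic Journal of Probability 4(2):1--19, 1999.
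\item Guy Barles and Espen R. Jakobsen. \emph{On the Convergence Rate of Approximation Schemes for Hamilton--Jacobi--Bellman Equations}. ESAIM: M2AN 36(1):33--54, 2002.
\item Borna Sayedana, Peter E. Caines, and Aditya Mahajan. \emph{Concentration of Cumulative Reward in Markov Decision Processes}. Journal of Machine Learning Research 26(278):1--71, 2025.
\item Anthony R. Cassandra, Michael L. Littman, and Nevin L. Zhang. \emph{Incremental Pruning: A Simple, Fast, Exact Method for Partially Observable Markov Decision Processes}. UAI 1997, pp.~54--61.
\end{enumerate}

\appendix
\section*{Supplementary proofs}

\section{The finite cover and the cost of compilation}

Implied constants in this appendix depend only on \(m\) and \(C\).

\subsection{Proof of Lemma 2}

Let \(\theta\in\{0,\ldots,B\}^{mc+1}\). By (3), \(k_h(n)>0\) forces \(|n|\le L+1+|h|/B\). So \(p_\theta(n)>0\) forces \(|n_t|\le L+2+\max_{i<t}|n_i|\) for each \(t\). Hence \(p_\theta(n)=0\), for every such \(\theta\), unless all \(|n_t|\le\hat L\).

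For a sequence within this bound, \(\theta_t\) enters at most one factor of \(p_\theta(n)\). By (3), that factor is affine between the values of \(\theta_t\) that make its subscript divisible by \(B\), and these values lie in \(\Theta_t\). The same applies to \(p_\theta(n-j)\). Each \(G_{c(h)}\) is convex, and sums and maxima preserve convexity. Thus \(F\) is convex in \(\theta_t\) between consecutive points of \(\Theta_t\). Move the coordinates of a maximizer to such points one at a time. \hfill\(\square\)

\subsection{Proof of Theorem 1}

\textbf{Correctness.} By A.1, a history with an output outside \([-\hat L-1,\hat L+1]\) has probability zero in both worlds. The summand of an episode ending at time \(t\) depends only on \(\theta_0,\ldots,\theta_t\), so its record is valid for every extension of that prefix. An episode that needs a release at time \(mc\) made its \(c\)-th participation at time \(m(c-1)\). Before that release, \(d=(0,\ldots,0,\pm1)\) and no budget remains. Since \(\Theta_{mc}=\Theta_m\), its value is given by a stored one-release function. Step 3 therefore computes \(F(\theta)\), and Lemmas 1 and 2 show that the result is \(G_c(x,y)\).

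\textbf{Prefixes.} Since \(|\Theta_i|=O(\ell^{\min(i,m)})\), there are \(O(\ell^{mt-\mu})\) prefixes \((\theta_0,\ldots,\theta_t)\) for \(t\ge m\).

\textbf{Stored curves.} Store a maximum of linear forms in \((x,y)\) by its pieces, ordered by \(x/y\). A sum or maximum of such functions with \(N\) pieces in total has at most \(N\) pieces. It is built in \(O(N\log N)\) operations, by sorting breakpoints or taking a planar convex hull, and is evaluated in \(O(\log N)\) operations by binary search.

For \(c=1\) a policy is just a sign. So \(G_1\) is a maximum of \(O(\ell^{m^2-\mu})\) sums, each with \(O(\ell^{m+1})\) terms \(\max(xP(h),yQ(h))\). This gives \(O(\ell^{A+1-\mu})\) pieces; taking \(C=1\) in \(\hat L\) makes the constant depend only on \(m\). There are \(O(\ell^{2m})\) one-release functions with \(O(\ell)\) pieces each, and \(2m+1\le A+1-\mu\le E_2\). Step 0 is thus within (7).

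\textbf{Time.} Let \(N_c\) count the arithmetic operations in Steps 1--3. Step 3 visits \(O(\ell^{mc})\) histories for each of \(O(\ell^{m^2c-\mu})\) forcing terms. An episode leaving budget \(i\) ends at a time \(t\le m(c-i)\), and at that time Step 2 makes \(O(\ell^{mt-\mu}\ell^{t+1})\) calls. Hence
\[
N_c=O\Bigl(\ell^{Ac-\mu}\log\ell+\sum_{i=2}^{c-1}\ell^{A(c-i)+1-\mu}N_i\Bigr).
\tag{A.1}
\]
For \(m\ge2\) we have \(\mu\ge1\), so \(A(c-i)+1-\mu+E_i\le E_c\). For \(m=1\), the exponents \(2c\) and \(2(c-i)+1+E_i=2c+i-1\) are at most \(3c-2\). Induction gives \(N_c=O(\ell^{E_c}\log\ell)\).

\textbf{Space and bit length.} The recursion has depth at most \(C\), and each level holds \(O(\ell^{m(C-2)+1})\) records. A complete play has at most \((m+1)C\) releases. Every weight, value and coefficient of a linear piece is therefore a multiple of \((BD)^{-(m+1)C}\) in \([0,x+y]\). Breakpoints are compared by cross multiplication, and \(|a_i|<B\). All integers used thus have \(O(\kappa)\) bits, and each operation costs \(O(\kappa^2)\). This proves (7). \hfill\(\square\)

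\section{Estimates for the resource law}

\subsection{Proof of Lemma 3}

\textbf{One release.} Given the coin, the two laws in (4) are translates of \(\nu\) at an integer distance \(i\le2\), because \(|a^\top d|<B\). For such translates the KL divergence is \(i^2/(2\sigma^2)\), and completing the square gives \(\sum p^2/q=e^{i^2/\sigma^2}\). Both quantities are jointly convex, so averaging over the coin yields
\[
0\le g\le R,\qquad\sum_np(n)^2/q(n)\le e^{2R}.
\tag{B.1}
\]
Also \(g=0\) when \(d=0\) and \(j=0\).

\textbf{Contraction.} Let \(Ms=(-a^\top s/B,s_1,\ldots,s_{m-1})\). The weights decrease from \(w_1=1\). With \(w_{m+1}=0\), they satisfy \(|a_i|/B+w_{i+1}=w_i-\chi\le\alpha w_i\). Hence \(\|Ms\|\le\alpha\|s\|\). The rounding \(\lfloor(h+U)/B\rfloor\) is monotone in \(h\) and has mean \(h/B\). Two registers driven by the same innovation and coin therefore obey
\[
\E\|s'-\tilde s'\|=\|M(s-\tilde s)\|\le\alpha\|s-\tilde s\|.
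\tag{B.2}
\]

\textbf{Values.} Distinct registers are at distance at least \(w_m\), so \(g\) is \((R/w_m)\)-Lipschitz in \(s\). Since \(R/w_m+\alpha\mathsf L=\mathsf L\), induction in (8) shows that both values are \(\mathsf L\)-Lipschitz in \(s\). Running the same policy from a different \(d\) changes only the first \(m\) rewards. This proves the first part of (11). A policy with integer cap \(c+1\) obeys cap \(c\) once its \((c+1)\)-st participation is replaced by zero. This changes at most \(m+1\) rewards and proves the second part.

\textbf{Moments.} The register satisfies \(S_t=MS_{t-1}+\xi_te_1\), where \(\xi_t\) is the innovation minus the centered rounding error. The centered discrete Gaussian has variance at most \(\sigma^2\) [3, Corollary 17]. So the \(\xi_t\) are martingale differences of variance at most \(\sigma^2+1/4\). The first coordinate of \(M^ie_1\) has modulus at most \(\alpha^i\), and orthogonality gives \(\E K_t^2\le v_\infty\) from the zero start. Each coordinate of \(S_t\) is some \(K_i\), so Minkowski's inequality gives \(\E\,\omega(X_t)^2\le b^2\).

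The register marginal of any \(z\in\mathcal Z\) is invariant for the register chain. Couple a chain with this initial law to the one started at zero. By (B.2), applied conditionally on the initial register, their distance tends to zero in probability. The marginal is thus the limit law of \(S_t\), and Fatou's lemma gives \(\E_z\omega\le b\). \hfill\(\square\)

\subsection{Proof of Lemma 4}

\textbf{Compactness.} The sublevel sets of \(\omega\) are finite, so the laws of \((X,j)\) with \(\E\,\omega\le b\) form a compact set in \(\ell^1\). The set \(\mathcal Z\) is a closed convex subset, and \(r,\rho\) are continuous. For an \(n\)-step policy started at \(o\), average the laws of its \(n\) state--action pairs. This average lies in the compact set and is stationary up to an \(\ell^1\) error \(2/n\). Every limit point of such averages as \(n\to\infty\) therefore lies in \(\mathcal Z\). The all-zero policy gives an occupation with \(r=\rho=0\).

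\textbf{The priced rate.} Define \(\psi(u)=\max_{\mathcal Z}(r-u\rho)\), which lies in \([0,R]\). Averaging (8) under \(z\) gives
\[
\E_zJ^u_{t+1}\ge r(z)-u\rho(z)+\E_zJ^u_t .
\]
By Lemma 3, \(J_t(u)+b\ge t\psi(u)\). Conversely, the averages of optimal policies show that \(\limsup_nJ_n(u)/n\le\psi(u)\). Playing optimally on \(i\) successive blocks of length \(t\) gives \(J_{it}(u)\ge i(J_t(u)-b)\), again by Lemma 3. Hence \(J_t(u)-b\le t\psi(u)\).

\textbf{Duality.} The function \(\varphi(v)=\max\{r(z):z\in\mathcal Z,\ \rho(z)\le v\}\) is concave, nonnegative and nondecreasing on \([0,\infty)\). Under \(z\), each \(d_i\) has the law of \(j\), and \(g\le R(|j|+\sum_i|d_i|)\). Thus \(\varphi(v)\le\bar uv\). The definitions give \(\varphi(v)\le uv+\psi(u)\) for all \(u\ge0\).

For \(v>0\), let \(u\ge0\) be the slope of a supporting line of \(\varphi\) at \(v\). Evaluating this line at zero gives \(uv\le\varphi(v)\), so \(u\le\bar u\). Evaluating it at \(\rho(z)\) gives \(r(z)-u\rho(z)\le\varphi(v)-uv\) for every \(z\). Hence \(\varphi(v)=uv+\psi(u)\) for this \(u\), and \(v=1/\tau\) gives (9). Finally, for every \(u\ge0\),
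\[
I_{C,T}\le uC+J_T(u)\le uC+T\psi(u)+b.
\tag{B.3}
\]
Minimizing over \(u\in[0,\bar u]\) completes the proof. \hfill\(\square\)

\subsection{Proof of Lemma 5}

Fix a policy with cap \(C\). Let \(\Lambda_t\) be the log likelihood ratio of release \(t\), and put \(\Lambda=\sum_{t=1}^T\Lambda_t\). The inequality \((\log y)^2\le y+1/y-2\) and (B.1) give \(\E\Lambda_t^2\le e^{2R}\). Let \(C_t\) be the budget after action \(t\), and let \(\E_{t-1}\) condition on the first \(t-1\) outputs. Define
\[
Z_t=\Lambda_t+V_{T-t}(X_t,C_t),\qquad N=\sum_{t=1}^T(Z_t-\E_{t-1}Z_t).
\]
By (8), \(\E_{t-1}Z_t\le V_{T-t+1}(X_{t-1},C_{t-1})\). Telescoping gives \(\Lambda\le I_{C,T}+N\), with equality for a policy that attains the maxima in (8).

The number \(V_{T-t}(o,C_t)\) is known before output \(t\), and \(|Z_t-V_{T-t}(o,C_t)|\le|\Lambda_t|+\omega(X_t)\). Each increment of \(N\) therefore has \(L^2\) norm at most \(e^R+b\), and \(\E N^2\le(e^R+b)^2T\).

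The left side of (2) equals \(\E(1-e^{\varepsilon-\Lambda})_+\), which is at most \(P(\Lambda>\varepsilon)\). Chebyshev's inequality gives the upper bound. For the maximizing policy it also gives \(\Lambda\ge I_{C,T}-(e^R+b)\sqrt{T/\beta}\) with probability at least \(1-\beta\). If \(\varepsilon\) lies at least \(\log(1/\beta)\) below this level, the left side of (2) is at least \((1-\beta)^2>\delta\). This gives the lower bound. \hfill\(\square\)

\subsection{The shape of the frontier}

By (9), \(\Phi\) is concave and nondecreasing, and equals \(\tau\psi(0)\) for \(\tau\le1\). It is bounded by \(\bar u\); call its limit \(u_*\). Taking \(\tau=1/\rho(z)\) shows that \(r(z)\le u_*\rho(z)\) when \(\rho(z)>0\), and \(r(z)=0\) when \(\rho(z)=0\). Thus \(\psi(u_*)=0\), and (B.3) gives \(\sup_TI_{C,T}\le u_*C+b\). Lemma 6 gives \(\liminf_C\sup_TI_{C,T}/C\ge\Phi(\tau)\) for every \(\tau\). Hence \(u_*=\lim_C\sup_TI_{C,T}/C\), which is the unrestricted rate \(a_*\) of [1].

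\end{document}
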